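\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\W{\mathcal{W}}
\def\F{\mathcal{F}}
\def\x{\mathbf{x}}
\def\w{\mathbf{w}}
\def\wt{\widetilde{\mathbf{w}}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bb{\mathbf{b}}
\def\bp{\mathbf{p}}
\def\bq{\mathbf{q}}
\def\br{\mathbf{r}}
\def\bh{\mathbf{h}}
\def\bg{\mathbf{g}}
\def\be{\mathbf{e}}
\def\bo{\mathbf{o}}
\def\z{\mathbf{z}}
\def\bmu{\boldsymbol{\mu}}
\def\zero{\mathbf{0}}
\def\Ot{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Time Complexity of Logarithmic Regret\\ for Exponentially Concave Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

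\begin{document}
\maketitle

\begin{abstract}
The online Newton method has regret $O(d\log T)$ on exp-concave losses, but its fastest implementations spend about $d^2$ operations per round, against $d$ for gradient descent. We show that lowering this cost is equivalent to speeding up online matrix-vector multiplication (OMv). At horizons $T=d^k$ with $k\ge10$, there is a learner whose regret times amortized time per round is $O(d^{3-\epsilon})$ for some $\epsilon>0$ if and only if OMv over the integers has a truly subcubic algorithm. The lower bound holds on the Euclidean ball for the squared loss and the logistic loss, and also for portfolio selection. It covers every deterministic learner, and every randomized learner whose guarantee holds when the adversary sees the current iterate. Under the OMv conjecture, the Newton method with mini-batches therefore attains the \textit{optimal tradeoff} between regret and time, up to a factor $d^{o(1)}$. Under the same conjecture, our reduction shows that finding a point of a convex set from a separation oracle takes time $d^{3-o(1)}$, which matches the fastest cutting-plane methods.
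\end{abstract}

\section{Introduction}

We study the running time needed to learn a linear predictor online with an exponentially concave (exp-concave) loss. Let $\W=\{\w\in\R^d:\|\w\|\le1\}$. Let $\ell:[-1,1]\to\R$ be $\alpha$-exp-concave, which means that $\exp(-\alpha\ell)$ is concave. In round $t=1,\ldots,T$ the learner announces $\w_t\in\W$. An adversary, who has seen $\w_1,\ldots,\w_t$, then reveals an example $(\x_t,y_t)$ with $\|\x_t\|\le1$ and $y_t\in\{-1,+1\}$. The learner has \emph{regret} $R$ if, against every such adversary,
\[
\E\left[\sum_{t=1}^T\ell(y_t\w_t^\top\x_t)-\min_{\bu\in\W}\sum_{t=1}^T\ell(y_t\bu^\top\x_t)\right]\le R .
\]
For a deterministic learner this is the usual worst-case regret over fixed sequences. The \emph{time per round} is the worst-case total running time divided by $T$. Time is measured on a word RAM, the entries of the examples have $O(\log d)$ bits, and memory is unrestricted. The notation $\Ot$ hides powers of $\log d$.

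Gradient descent guarantees regret $O(\sqrt T)$ with $O(d)$ operations per round~\cite{zinkevich}. The online Newton method~\cite{hak} guarantees $O(d\log T)$, at the price of working with a $d\times d$ matrix in every round. Mahdavi and Jin~\cite{mj} used a variant of it to obtain excess risk $O(d\log T/T)$ with high probability, and such statistical bounds have since been sharpened~\cite{kl,mehta,pz}. The computational price has proved harder to remove. Koren~\cite{koren} raised the question in the stochastic setting. In the online setting, nearly linear time per round is possible when the data are close to low rank~\cite{luo} or have other special structure~\cite{garber}. Without such assumptions, the methods of~\cite{mg,wzz} eliminate most of the cost of projections and reach $\Ot(d^2)$ amortized operations per round. Portfolio selection has a parallel line of work~\cite{vanerven,portfolio}. None of these results says whether $d^2$ is a property of the problem or only of Newton-type methods.

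We show that it is a property of the problem, unless the online matrix-vector multiplication (OMv) conjecture~\cite{hkns} is false. At long polynomial horizons every learner obeys
\[
\text{regret}\ \times\ \text{time per round}\ \ge\ d^{3-o(1)} .
\]
Logarithmic regret $O(d\log T)$ thus costs $d^{2-o(1)}$ time per round, and linear time per round costs $d^{2-o(1)}$ regret. Every point between these two is attained. We also prove a converse: a faster algorithm for integer OMv would give a faster learner with logarithmic regret, so the hardness assumption cannot be weakened. Our second setting is convex feasibility with a separation oracle. Cutting-plane methods solve it in $\Ot(d^3)$ time~\cite{lsw,jlsw}, and~\cite{jlsw} gave evidence that their cost per iteration cannot be lowered. We derive from OMv a matching bound on the total time of every algorithm for this problem.

The closest earlier work is that of Jiang, Peng and Weinstein~\cite{jpw}. They prove under OMv that \emph{maintaining a least-squares solution} takes $d^{2-o(1)}$ time per update, if high accuracy is required or rows may be deleted. A learner with small regret need not be near that solution in any given round, so their bound does not apply to it. We take from them the idea of turning approximate products into exact ones by iterative refinement. Our instances force the iterates into a subspace and then along a sequence of directions in it. This pattern comes from the memory lower bounds of Marsden et al.~\cite{mssv}, which build on~\cite{nemirovski} and were developed further in~\cite{blanchard,mns}. Those bounds allow unlimited time, whereas our difficulty is that the adversary itself must run in nearly linear time per round. Computational hardness for exp-concave losses with a changing comparator appears in~\cite{abh}. We know of no earlier lower bound on time, beyond the cost of reading the input, for standard regret on the ball.

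\section{The Algorithms}

We use two algorithms, one for each direction of the equivalence. Algorithm~\ref{alg:newton} is an online Newton method whose matrix changes rarely, so that almost all of its work is multiplication of vectors by a fixed matrix. It applies to arbitrary $\alpha$-exp-concave functions $f_t$ on $\W$, scaled so that $\|\nabla f_t\|\le1$. Its ingredients are known. Rare matrix updates appear in~\cite{aps,mg}, the modified gradient is that of Cutkosky~\cite{cutkosky}, and the enlarged ball is used in~\cite{wzz}.

\begin{algorithm}[t]
\caption{\texttt{Lazy Newton}}\label{alg:newton}
\begin{algorithmic}[1]
\STATE {\bf Input:} an integer $\eta\ge\max(32,4/\alpha)$
\STATE {\bf Initialization:} $\wt=\zero$, $H=\eta I$, and an empty list $\mathcal E$
\FOR{$t=1,\ldots,T$}
\STATE While $\|\wt\|>2$, call \textsc{Step}$(\wt/4)$
\STATE Announce $\w_t=\wt/\max(1,\|\wt\|)$ and set $\bg=\nabla f_t(\w_t)$
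\STATE If $\|\wt\|>1$, replace $\bg$ by $\bg-\min(0,\ip{\bg}{\w_t})\w_t$
\STATE Call \textsc{Step}$(\bg)$
\ENDFOR
\STATE {\bf Procedure} \textsc{Step}$(\bg)$: set $\wt\leftarrow\wt-\eta H^{-1}\bg$ and append $\bg$ to $\mathcal E$. If $|\mathcal E|\sum_{\bg'\in\mathcal E}\bg'^\top H^{-1}\bg'\ge1$, add $\sum_{\bg'\in\mathcal E}\bg'\bg'^\top$ to $H$, recompute $H^{-1}$, and empty $\mathcal E$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:filter}, the \emph{filter}, is the core of the lower bound. It runs a \emph{player}, which is any program that alternately outputs a point of $\W$ and receives a vector in reply. The player will be a learner or a feasibility algorithm. The filter holds $A=M/n$ for a matrix $M\in\{0,1\}^{n\times n}$, so $\|A\|\le1$. On input $\z_i$ it returns $\z_i'$ and $\bo_i$ with
\[
A\z_i\approx\bo_i+A\z_i' ,
\]
and it uses the player's points to make $\z_i'$ shorter than $\z_i$.

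\paragraph{Parameters.} Fix an integer $C$. Let $n$ be a sufficiently large power of two and let $d=4n$. The filter handles $K$ inputs in consecutive \emph{groups} of $N$. It allows the player $T$ points and time $S$, and it has a scale $\lambda$, an integer power of two. We call these parameters \emph{admissible} if
\begin{equation}\label{eq:adm}
N\le n,\qquad N\mid K,\qquad K,T\le n^C,\qquad n^{-C}\le\lambda\le\frac1{40\sqrt{nK}} .
\end{equation}
We put $\beta=1/\log_2n$, $\gamma=\lambda/n^3$ and $\zeta=n^{-C-10}$. The player is \emph{retired} if it fails to supply a next point within its budgets, or by line~\ref{ln:mu}. A run of the filter is \emph{complete} if the player is never retired.

\paragraph{Rounding and deflation.} Let $[\,\cdot\,]$ truncate each coordinate toward zero to a multiple of $\zeta/n$. This moves a vector by at most $\zeta$ and does not increase its norm. All other arithmetic in the filter is exact. To \emph{deflate} $\bb$ by $\bp\ne\zero$ is to compute the coefficient $\theta=[\ip{\bb}{\bp}/\|\bp\|^2]$ and replace $\bb$ by $\bb-\theta\bp$. This is a rounded Kaczmarz step. Since the rounding is toward zero,
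\begin{equation}\label{eq:defl}
\|\bb-\theta\bp\|^2\le\|\bb\|^2-|\theta\ip{\bb}{\bp}|,\qquad |\ip{\bb-\theta\bp}{\bp}|\le\zeta\|\bp\|^2 .
\end{equation}

\paragraph{Tests.} For the player's current point $\w$, let $(\bp,\bq,w_0)\in\R^n\times\R^n\times\R$ be the first $2n+1$ coordinates of $[\w]$. The filter checks whether $\bq\approx A\bp$ in the manner of Freivalds~\cite{freivalds}. The \emph{pool} is an explicit list of $O(n^2)$ vectors in $\{-1,1\}^n$ such that a random member has four-wise independent uniform coordinates~\cite{abi}. We precompute $A^\top\br$ for all $\br$ in the pool, in time $O(n^4)$. After that, $\ip{\br}{\bq-A\bp}$ costs $O(n)$ time.

\begin{algorithm}[t]
\caption{\texttt{Filter}}\label{alg:filter}
\begin{algorithmic}[1]
\STATE {\bf Initialization:} $\bmu_0=\zero$; independent uniform signs $\sigma_1,\ldots,\sigma_K$; the player's first point
\FOR{$i=1,\ldots,K$}
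\STATE Receive $\z_i$ with $\|\z_i\|\le1/2$ and $[\z_i]=\z_i$. Set $\bb=\z_i$ and $\bo_i=\zero$
\STATE\label{ln:gs} Sweep twice through the earlier nonzero $\bv_j$ of the current group, each time deflating $\bb$ by $\bv_j$ and adding $\theta A\bv_j$ to $\bo_i$. Then set $\bb\leftarrow[\bb]$
\IF{$\|\bb\|\le1/8$}
\STATE Set $\bv_i=\zero$ and $\z_i'=\bb$
\ELSE
\STATE Set $\bv_i=\bb$
\WHILE{$\|\bv_i-\bb\|\le\beta$ and the player is not retired}
\STATE Set $\bar\bp=\bp-2\lambda w_0\bmu_{i-1}$, \ $\bar\bq=\bq-2\lambda w_0A\bmu_{i-1}$, \ $s=\sigma_i\ip{\bb}{\bar\bp}$, \ $\bh=\zero$
\IF{$s>4\zeta$}
\STATE Draw $\log_2^2n$ independent vectors from the pool
\IF{one of them, $\br$, has $n^2|\ip{\br}{\bq-A\bp}|\ge s$}
\STATE Set $\bh=-\operatorname{sign}(\ip{\br}{\bq-A\bp})\,\br$
\ELSE
\STATE\label{ln:defl} Deflate $\bb$ by $\bar\bp$ and add $\theta\bar\bq/2$ to $\bo_i$
\ENDIF
\ENDIF
\STATE If $\|\bv_i-\bb\|\le\beta$, send the reply (\ref{eq:reply}) and obtain the player's next point
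\ENDWHILE
\STATE Set $\z_i'=(\bv_i+\bb)/2$
\ENDIF
\STATE\label{ln:out} Output $(\z_i',\bo_i)$. Then \emph{request} $A\bv_i$, to be delivered before the next input
\STATE\label{ln:mu} Set $\bmu_i=\bmu_{i-1}+\sigma_i\bv_i$ and update $A\bmu_i$. If $\|\bmu_i\|>4\sqrt K$, retire the player
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Replies.} While it handles input $i$, the filter replies to the player with
\begin{equation}\label{eq:reply}
\x=n^{-3}\Big(\sigma_i\bb-n^2A^\top\bh,\ \ n^2\bh,\ \ -2\lambda\sigma_i\ip{\bb}{\bmu_{i-1}},\ \ \zero\Big)\in\R^d .
\end{equation}
A point that is unanswered when the while loop ends remains the current point for the next input.

The replies are built so that the player gains essentially nothing in any round. If its point is far from the subspace $\bq=A\bp$, the term in $\bh$ cancels the gain. If the point is close to that subspace, the filter knows a vector together with its image under $A$, and subtracts a multiple of it from $\bb$. Meanwhile, one fixed comparator in the subspace gains on average in every round. To keep up with it, the player must keep moving $\bb$ away from $\bv_i$, and each such move computes part of $A\z_i$.

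\section{Main Results}

We state the results for online learning first, and then the result for feasibility. The loss is fixed and satisfies the following condition.

\medskip\noindent{\bf Assumption I.} The loss $\ell$ is exp-concave and twice continuously differentiable on $[-1,1]$, $\ell'(0)<0$, and $\ell'$ can be evaluated to $j$ bits in time polynomial in $j$.

\medskip\noindent
Examples are the squared loss $(1-z)^2$, the logistic loss $\log(1+e^{-z})$, and the logarithmic loss $-\log(1+z/2)$.

In \emph{integer OMv} we are given $M\in\{0,1\}^{m\times m}$ and then $m$ vectors $\z\in\{0,1\}^m$, one at a time. We must output each integer vector $M\z$ before the next $\z$ is revealed.

\medskip\noindent{\bf Assumption II.} For no $\epsilon>0$ can integer OMv be solved in total time $O(m^{3-\epsilon})$ with error probability at most $1/3$.

\medskip\noindent
The OMv conjecture~\cite{hkns} is the same statement for Boolean products. A Boolean product can be read off from the integer one, so the conjecture implies Assumption II. Our main theorem is unconditional.

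\begin{thm}\label{thm:main}
Let $\ell$ satisfy Assumption I, fix an integer $k\ge10$, and let $T=d^k$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Assumption II is false.
\item[(b)] For some $\epsilon>0$, there is a learner with regret $O(d\log T)$ and time $O(d^{2-\epsilon})$ per round.
\item[(c)] For some $\rho\ge0$ and $\tau\ge1$ with $\rho+\tau<3$, there is a learner with regret $O(d^\rho)$ and time $O(d^\tau)$ per round.
\end{enumerate}
Statement (c) implies (a) even if regret is measured only against comparators with $\|\bu\|_1\le1$.
\end{thm}

Under Assumption II, then, every learner has $\rho+\tau\ge3$. The next theorem, a routine use of mini-batches, shows that this is tight for all $1\le\tau\le2$.

\begin{thm}\label{thm:upper}
In the setting of Theorem~\ref{thm:main}, for every integer $1\le B\le d$ there is a deterministic learner with regret $O(Bd\log T)$ and time $\Ot(d^2/B)$ per round.
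\end{thm}

\begin{cor}
Under Assumption II, an algorithm for online portfolio selection with $2d$ assets and horizon $d^k$, $k\ge10$, cannot have regret $O(d^\rho)$ and time $O(d^\tau)$ per round with $\rho\ge0$, $\tau\ge1$ and $\rho+\tau<3$. This holds even if all price relatives lie in $[1/2,3/2]$.
\end{cor}
\begin{proof}
Give the two halves of the assets the price relatives $\mathbf 1+y_t\x_t/2$ and $\mathbf 1-y_t\x_t/2$. A portfolio $(\w^+,\w^-)$ then has loss $-\log(1+y_t\w^\top\x_t/2)$, where $\w=\w^+-\w^-$. The vector $\w$ ranges over the unit $\ell_1$ ball, which lies in $\W$. Apply the last sentence of Theorem~\ref{thm:main}.
\end{proof}

In the \emph{feasibility problem}, an unknown convex set $Q\subseteq\W$ is fixed in advance. The algorithm queries points $\w\in\W$, writing out all $d$ coordinates, and succeeds when it queries a point of $Q$. For $\w\notin Q$ the oracle returns some $\x$ with $\ip{\x}{\w'-\w}>0$ for all $\w'\in Q$. Its choice among such vectors may depend on the earlier queries.

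\begin{thm}\label{thm:feas}
Under Assumption II, for no $\epsilon>0$ is there a randomized algorithm that runs in time $O(d^{3-\epsilon})$ and succeeds with probability at least $2/3$ for every $Q$ containing a ball of radius $d^{-6}$ and every oracle for $Q$. The time spent by the oracle is not counted.
\end{thm}

\begin{remark}
At this radius the method of~\cite{jlsw} uses $O(d^3\log d)$ operations besides its oracle calls, so the exponent in Theorem~\ref{thm:feas} is optimal. Neither lower bound restricts the form of the algorithm, which may use sketching, fast matrix multiplication and any amount of memory.

Theorem~\ref{thm:main} does use the fact that the adversary sees $\w_t$. This is no restriction for deterministic learners, including those of~\cite{hak,mg,wzz}. The theorem says nothing about randomized learners that are only required to handle sequences fixed in advance, about improper learners that see $\x_t$ before predicting, or about i.i.d.\ examples as in~\cite{mj}. Some lower limit on the horizon is necessary, because gradient descent has regret $O(d)$ when $T\le d^2$. We have not optimized the exponent $10$.
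\end{remark}

\section{Analysis}

This section gives the main arguments. Four lemmas, which consist mostly of direct verification, are proved in the appendices.

\subsection{Proof of Theorem~\ref{thm:main}}

Statement (b) implies (c), since we may take $\epsilon\le1$, $\rho=1+\epsilon/2$ and $\tau=2-\epsilon$. We prove next that (c) implies (a), and last that (a) implies (b).

The following three lemmas describe the filter for admissible parameters, an arbitrary player, and a fixed sequence of inputs.

\begin{lemma}\label{lem:gram}
The vectors $\bv_1,\ldots,\bv_K$ depend only on the inputs, and $\|\bv_i\|\le\|\z_i\|\le1/2$. If $i\ne j$ are in the same group, then $|\ip{\bv_i}{\bv_j}|\le\zeta$. For every group $G$ and every $\be\in\R^n$,
\begin{equation}\label{eq:bessel}
\sum_{j\in G}\ip{\be}{\bv_j}^2\le\tfrac12\|\be\|^2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:out}
Given the pool and the requested products, the filter runs in time $\Ot(S+nT+nNK)$, and always $\|\z_i'\|\le\|\z_i\|$. In a complete run, every $i$ satisfies
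\begin{equation}\label{eq:progress}
\|\z_i'\|\le1/8\qquad\text{or}\qquad\|\z_i'\|^2\le\|\z_i\|^2-\beta^2/4 .
\end{equation}
With probability $1-n^{-\omega(1)}$, whether or not the run is complete, every $i$ satisfies
\begin{equation}\label{eq:correct}
\|\bo_i+A\z_i'-A\z_i\|\le1/(2n^2).
\end{equation}
\end{lemma}

Let $\iota$ be the first $i$ with $\|\bmu_i\|>4\sqrt K$, or $\iota=K$ if there is none. The comparator is
\begin{equation}\label{eq:u}
\bu=\big(\lambda\bmu_\iota,\ \lambda A\bmu_\iota,\ 1/2,\ \zero\big).
\end{equation}
It depends on the inputs and the signs, but not on the player.

\begin{lemma}\label{lem:reply}
We have $\|\bu\|_1\le3/4$. Suppose that $\x$ is sent in reply to $\w$ during input $i$, and let $\bb$ be the vector used in (\ref{eq:reply}). Then $\|\x\|\le1$, $\ip{\x}{\w}\le2\zeta$, $1/128\le\ip{\bb}{\bv_i}\le1/4$, and
\begin{equation}\label{eq:margin}
\ip{\x}{\bu}=\gamma\big(\ip{\bb}{\bv_i}+\sigma_i\Xi\big),\qquad\text{where}\quad\Xi=\sum_{j>i}\mathbf 1\{\iota\ge j\}\,\sigma_j\ip{\bb}{\bv_j}.
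\end{equation}
\end{lemma}

The next theorem reduces both lower bounds to showing that runs are complete.

\begin{thm}\label{thm:amp}
Let $0<\delta\le1/10$. Suppose that for every large power of two $n$ we have a player and efficiently computable admissible parameters with
\begin{equation}\label{eq:budget}
N\le n^{1-\delta},\qquad S+nT=O(Kn^{2-\delta}).
\end{equation}
Suppose also that, for every $M$ and every fixed input sequence, the run is complete with probability at least $1/2$. Then Assumption II is false.
\end{thm}

We first use Theorem~\ref{thm:amp}, and prove it afterwards.

\paragraph{(c) implies (a).}
We may assume that $\rho$ and $\tau$ are rational. Choose a rational $0<\delta\le1/10$ with $\rho+\tau\le3-2\delta$. Let $R=\Theta(d^\rho)$, with $R\ge1$, bound the regret. Put $c_1=-\ell'(0)>0$ and $c_2=1+\max\ell''$. Then
\begin{equation}\label{eq:taylor}
\ell(0)-c_1z\le\ell(z)\le\ell(0)-c_1z+c_2z^2\qquad(|z|\le1).
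\end{equation}
Fix positive rational constants $c_3\le c_1/(512c_2)$ and $c_4\le c_1c_3/4096$.

The player is the learner, and a reply $\x$ is passed to it as the example $(\x,+1)$. Let $T=d^k$, let $S=O(Td^\tau)$ bound its total time, and set
\[
N=\lfloor n^{1-\delta}\rfloor,\qquad K=N\lfloor c_4T/R\rfloor .
\]
Choose $\lambda$ so that $\gamma=\lambda/n^3$ lies in $(c_3N/(2K),\,c_3N/K]$. Since $\rho<2$ and $k\ge10$,
\[
\lambda^2nK\le c_3^2n^7N^2/K=O(n^8R/T)=O(n^{8+\rho-k})=o(1).
\]
The other conditions in (\ref{eq:adm}) hold with $C=k+2$, so the parameters are admissible. Also $(S+nT)/K=O(n^{\tau+\rho}/N)=O(n^{2-\delta})$, which gives (\ref{eq:budget}).

It remains to prove completeness. Fix $M$ and the inputs, and let $T'\le T$ be the number of replies sent. In the analysis only, fill the remaining $T-T'$ rounds with $\x_t=\zero$. These rounds add nothing to the regret, and the result is a legitimate adversary.

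Let $\F_i$ be generated by $\sigma_1,\ldots,\sigma_i$ and all the coins of the learner and of the tests. The replies sent during input $i$, and their number, are $\F_i$-measurable. The $\bv_j$ are deterministic and $\{\iota\ge j\}\in\F_{j-1}$. Hence, given $\F_i$, the sum $\Xi$ in (\ref{eq:margin}) is a sum of martingale differences. There are $K/N$ groups and $\|\bb\|\le1/2$, so (\ref{eq:bessel}) gives
\[
\E[\Xi\mid\F_i]=0,\qquad\E[\Xi^2\mid\F_i]\le\sum_{j>i}\ip{\bb}{\bv_j}^2\le\frac K{8N}.
\]
By Lemma~\ref{lem:reply}, each reply sent during input $i$ therefore satisfies
\[
\E[\ip{\x}{\bu}\mid\F_i]\ge\gamma/128,\qquad\E[\ip{\x}{\bu}^2\mid\F_i]\le\gamma^2K/N\le c_3\gamma .
\]
Using (\ref{eq:taylor}), $\ip{\x}{\w}\le2\zeta$ and $\zeta\le\gamma n^{-7}$, we obtain
\[
\E\big[\ell(\ip{\x}{\w})-\ell(\ip{\x}{\bu})\mid\F_i\big]\ge-2c_1\zeta+\frac{c_1\gamma}{128}-c_2c_3\gamma\ge\frac{c_1\gamma}{256}.
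\]
Summing over the replies and over $i$ gives $R\ge c_1\gamma\,\E[T']/256$. Thus
\[
\E[T']\le\frac{512RK}{c_1c_3N}\le\frac{512c_4T}{c_1c_3}\le\frac T8 .
\]
The learner is retired only if $T'=T$ or $\max_i\|\bmu_i\|>4\sqrt K$. The first event has probability at most $1/8$ by Markov's inequality. The second has probability at most $1/64$ by Doob's inequality, because $\|\bmu_i\|^2$ is a submartingale with $\E\|\bmu_K\|^2\le K/4$. The run is complete with probability more than $1/2$, and Theorem~\ref{thm:amp} gives (a).

\begin{proof}[Proof of Theorem~\ref{thm:amp}]
We first obtain exact products, then pay for the requests, and finally pass to a large matrix.

\emph{Exact products.} A \emph{pipeline} consists of $L=\log_2^4n$ filters, each with its own copy of the player and its own coins. It answers $K$ queries $\z\in\{0,1\}^n$, and each query gives one input to each filter. Start from the residual $\be_0=\z$ and the answer $\zero$. For $h=1,\ldots,L$ proceed as follows.
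\begin{itemize}
\item If $\|\be_{h-1}\|\le n^{-2}$, give filter $h$ the input $\zero$, ignore its output, and put $\be_h=\be_{h-1}$.
\item Otherwise let $\nu$ be the power of two with $1/4<\|\be_{h-1}\|/\nu\le1/2$. Give filter $h$ the input $[\be_{h-1}/\nu]$ and receive $(\z',\bo)$. Add $\nu\bo$ to the answer and put $\be_h=\nu\z'$.
\end{itemize}
Residuals never grow, so $\nu<4\sqrt n$. By (\ref{eq:correct}), with probability $1-n^{-\omega(1)}$ every answer is within
\[
L\cdot4\sqrt n\,\big(1/(2n^2)+\zeta\big)+\|\be_L\|\le4Ln^{-3/2}+\|\be_L\|
\]
of the corresponding $A\z$.

For a fixed query sequence, all $K$ inputs of filter $h$ are determined by the coins of filters $1,\ldots,h-1$. Given those coins, run $h$ is complete with probability at least $1/2$. The number of complete runs thus stochastically dominates a binomial variable with parameters $L$ and $1/2$, and it is at least $L/4$ with probability at least $1-e^{-L/8}$. By (\ref{eq:progress}) and the choice of $\nu$, a complete run multiplies the squared norm of each residual longer than $n^{-2}$ by at most $1-\beta^2$. Since $n(1-\beta^2)^{L/4}\le n^{-4}$, every query ends with $\|\be_L\|\le n^{-2}$. The total error is then less than $1/(2n)$. Multiplying the answer by $n$ and rounding to integers gives $M\z$ exactly.

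\emph{Requests.} Run $n$ pipelines and assign queries to them in cyclic order. In line~\ref{ln:out} a filter produces its output before it needs the requested product. So we may collect the $nL$ requests of one cycle and serve them together when the cycle ends. This takes $L$ products of $n\times n$ matrices, or time $\Ot(n^{2.81})$ by Strassen's algorithm~\cite{strassen}. By Lemma~\ref{lem:out} and (\ref{eq:budget}), the $n$ pipelines answer $nK$ online queries in amortized time
\[
\Ot\big((S+nT)/K+nN+n^{1.81}\big)=\Ot(n^{2-\delta})
\]
per query. They need $O(n^4)$ time beforehand for the pool, and they err with probability $n^{-\omega(1)}$.

\emph{A large matrix.} Given an $m\times m$ instance, let $n$ be the largest power of two with $n^{C+3}\le m$. As in~\cite{hkns}, pad with zeros and cut the matrix into $\lceil m/n\rceil^2$ blocks of size $n\times n$. Each block must answer $m\ge nK$ queries, and we restart its pipelines after every $nK$ of them. The time per block is $\Ot(n^4+mn^{2-\delta})=\Ot(mn^{2-\delta})$, including the addition of its answers to the output. The total is $\Ot(m^3n^{-\delta})=\Ot(m^{3-\delta/(C+3)})$. There are only polynomially many pipelines, so the error probability is $o(1)$.
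\end{proof}

\paragraph{(a) implies (b).}
We use the following guarantee for Algorithm~\ref{alg:newton}. An \emph{epoch} is a maximal sequence of calls to \textsc{Step} that use the same $H$.

\begin{lemma}\label{lem:newton}
Let $\alpha$ and $\eta$ be fixed and let $d^9\le T\le d^{O(1)}$. Algorithm~\ref{alg:newton} can be implemented with $O(\log d)$-bit numbers so that, on every sequence of losses, it has regret $O(d\log T)$, makes $O(T)$ calls to \textsc{Step}, and has $\Ot(\sqrt{dT})$ epochs. Apart from gradient evaluations and one product with the stored inverse per call, its total time is $\Ot(Td^{1.81})$.
\end{lemma}

Suppose integer OMv can be solved in time $O(m^{3-\epsilon})$, where $0<\epsilon\le1/10$. By splitting numbers into signs and binary digits, a product with the stored inverse becomes $O(\log^2d)$ products of zero-one matrices and vectors. Within each epoch we start fresh OMv instances after every $d$ calls. There are $\Ot(T/d+\sqrt{dT})=\Ot(T/d)$ instances, so the time per round is $\Ot(d^{2-\epsilon})$.

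Run $O(\log T)$ independent copies of each instance and take majority answers. Fix the adversary and its coins. The execution with exact products is then deterministic, and the real execution follows it until the first wrong answer. It therefore suffices to bound the probability of an error on these fixed queries, which is at most $1/T$. If the time or precision bounds are ever exceeded, the learner announces $\zero$ from then on. An execution with an error has regret $O(T)$, so the expected regret is $O(d\log T)$. This proves (b), with $\epsilon/2$ in place of $\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Keep the iterate fixed for $B$ rounds at a time, and give Algorithm~\ref{alg:newton} the average of the $B$ losses. A geometric mean of positive concave functions is concave, so the average is exp-concave with the same constant. There are $\lfloor T/B\rfloor\ge d^9$ full batches, and the leftover rounds add $O(B)$ to the regret. Lemma~\ref{lem:newton}, with ordinary matrix-vector products, gives regret $O(Bd\log T)$ and total time $\Ot(Td^2/B+Td)=\Ot(Td^2/B)$. \qed

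\subsection{Proof of Theorem~\ref{thm:feas}}

Suppose such an algorithm exists, and take it as the player. We may assume that $\epsilon$ is rational and at most $1/5$. Let $S=O(d^{3-\epsilon})$ bound its time, so that it makes at most $T=\lfloor S/d\rfloor$ queries. Set
\[
\delta=\epsilon/2,\qquad K=N=\lfloor n^{1-\delta}\rfloor,\qquad\lambda=n^{-2},\qquad C=3 .
\]
Then (\ref{eq:adm}) and (\ref{eq:budget}) hold, $\gamma=n^{-5}$ and $\zeta=n^{-13}$. By Theorem~\ref{thm:amp} it suffices to prove completeness for fixed $M$ and fixed inputs.

There is only one group. By (\ref{eq:bessel}) the matrix with columns $\bv_j$ has squared norm at most $1/2$. Hence $\|\bmu_i\|^2\le K/2$, and line~\ref{ln:mu} never retires the player. For a reply sent during input $i$, Lemma~\ref{lem:gram} and $\|\bb-\bv_i\|\le\beta$ give
\[
\sum_{j>i}\ip{\bb}{\bv_j}^2\le2\sum_{j>i}\ip{\bv_i}{\bv_j}^2+2\sum_{j>i}\ip{\bb-\bv_i}{\bv_j}^2\le2N\zeta^2+\beta^2\le2\beta^2 .
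\]
The signs $\sigma_j$ with $j>i$ are independent of everything that happens up to the end of input $i$. Conditionally on that history, Hoeffding's inequality gives
\[
\Pr(|\Xi|\ge1/256)\le2\exp(-2^{-18}\beta^{-2})=n^{-\omega(1)} .
\]
By (\ref{eq:margin}) and a union bound, with probability $1-o(1)$ all replies satisfy $\ip{\x}{\bu}\ge\gamma/256$. Call this event $\mathcal G$.

Let $Q=\{\w':\|\w'-\bu\|_\infty\le d^{-6}\}$. This cube lies in $\W$ and contains a ball of radius $d^{-6}$. On $\mathcal G$, a reply $\x$ to a query $\w$ satisfies
\[
\ip{\x}{\w'-\w}\ge\gamma/256-d^{-11/2}-2\zeta>0\qquad\text{for all }\w'\in Q .
\]
So on $\mathcal G$ every reply separates the query from $Q$, and no answered query lies in $Q$.

Now fix the signs and the coins of the tests. This fixes $Q$ independently of the player's coins. Define an oracle for $Q$ as follows. It simulates the filter and returns the filter's replies for as long as they exist and separate. After that it answers each query outside $Q$ with a suitable signed coordinate vector. Against this oracle the player fails with probability at most $1/3$.

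Suppose that $\mathcal G$ occurs and the run is not complete. Then the player stopped or exhausted its budget, and each of its queries received a separating reply. It behaves identically against the oracle just defined, and so it fails. The run is therefore complete with probability at least $2/3-o(1)$, and Theorem~\ref{thm:amp} contradicts Assumption II. \qed

\section{Conclusions and Future Work}

We have shown that logarithmic regret for exp-concave losses in truly subquadratic time per round is equivalent to a truly subcubic algorithm for integer OMv. If no such algorithm exists, then at long polynomial horizons the best product of regret and time per round is $d^{3\pm o(1)}$, and cutting-plane methods have the optimal exponent.

Our argument leaves three questions open. The first is the tradeoff at horizons between $d^2$ and $d^{10}$. The second concerns improper learners, which reveal one number per round where our filter needs a whole vector. The third is whether Theorem~\ref{thm:feas} extends to convex minimization with an oracle that also returns function values. The replies would then have to agree with a single convex function, and we do not know how to ensure this in nearly linear time per query.

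\begin{thebibliography}{99}
\small
\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{ICML}, 2003.
\bibitem{hak} E. Hazan, A. Agarwal, and S. Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Machine Learning}, vol.~69, 2007.
\bibitem{mj} M. Mahdavi and R. Jin, ``Excess risk bounds for exponentially concave losses,'' arXiv:1401.4566, 2014.
\bibitem{kl} T. Koren and K. Levy, ``Fast rates for exp-concave empirical risk minimization,'' in \emph{NIPS}, 2015.
\bibitem{mehta} N. Mehta, ``Fast rates with high probability in exp-concave statistical learning,'' in \emph{AISTATS}, 2017.
\bibitem{pz} N. Puchkin and N. Zhivotovskiy, ``Exploring local norms in exp-concave statistical learning,'' in \emph{COLT}, 2023.
\bibitem{koren} T. Koren, ``Open problem: Fast stochastic exp-concave optimization,'' in \emph{COLT}, 2013.
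\bibitem{luo} H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford, ``Efficient second order online learning by sketching,'' in \emph{NIPS}, 2016.
\bibitem{garber} D. Garber, ``Logarithmic regret for online gradient descent beyond strong convexity,'' arXiv:1802.04623, 2018.
\bibitem{mg} Z. Mhammedi and K. Gatmiry, ``Quasi-Newton steps for efficient online exp-concave optimization,'' in \emph{COLT}, 2023.
\bibitem{wzz} Y.-H. Wang, P. Zhao, and Z.-H. Zhou, ``A simple, optimal and efficient algorithm for online exp-concave optimization,'' arXiv:2512.23190, 2025.
\bibitem{vanerven} T. van Erven, D. van der Hoeven, W. Kot{\l}owski, and W. Koolen, ``Open problem: Fast and optimal online portfolio selection,'' in \emph{COLT}, 2020.
\bibitem{portfolio} ``Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$,'' arXiv:2612.38058, 2026.
\bibitem{hkns} M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak, ``Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture,'' in \emph{STOC}, 2015.
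\bibitem{lsw} Y. T. Lee, A. Sidford, and S. C.-W. Wong, ``A faster cutting plane method and its implications for combinatorial and convex optimization,'' in \emph{FOCS}, 2015.
\bibitem{jlsw} H. Jiang, Y. T. Lee, Z. Song, and S. C.-W. Wong, ``An improved cutting plane method for convex optimization, convex-concave games, and its applications,'' in \emph{STOC}, 2020.
\bibitem{jpw} S. Jiang, B. Peng, and O. Weinstein, ``The complexity of dynamic least-squares regression,'' in \emph{FOCS}, 2023.
\bibitem{mssv} A. Marsden, V. Sharan, A. Sidford, and G. Valiant, ``Efficient convex optimization requires superlinear memory,'' in \emph{COLT}, 2022.
\bibitem{nemirovski} A. Nemirovski, ``On parallel complexity of nonsmooth convex optimization,'' \emph{Journal of Complexity}, vol.~10, 1994.
\bibitem{blanchard} M. Blanchard, ``Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems,'' arXiv:2404.06720, 2024.
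\bibitem{mns} M. Menart, A. Nikolov, and O. Shamir, ``Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory,'' arXiv:2607.24827, 2026.
\bibitem{abh} A. Assos, A. Brahmbhatt, and E. Hazan, ``Tracking a small set of experts in online convex optimization,'' arXiv:2610.20416, 2026.
\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{NIPS}, 2011.
\bibitem{cutkosky} A. Cutkosky, ``Parameter-free, dynamic, and strongly-adaptive online learning,'' in \emph{ICML}, 2020.
\bibitem{freivalds} R. Freivalds, ``Probabilistic machines can use less running time,'' in \emph{IFIP Congress}, 1977.
\bibitem{abi} N. Alon, L. Babai, and A. Itai, ``A fast and simple randomized parallel algorithm for the maximal independent set problem,'' \emph{Journal of Algorithms}, vol.~7, 1986.
\bibitem{strassen} V. Strassen, ``Gaussian elimination is not optimal,'' \emph{Numerische Mathematik}, vol.~13, 1969.
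\end{thebibliography}

\appendix
\section*{Appendix A. Proof of Lemma~\ref{lem:gram}}

Line~\ref{ln:gs} is Gram--Schmidt with the classical second pass. It computes $\bb$ from $\z_i$ and the earlier $\bv_j$ alone, and it never increases $\|\bb\|$. This proves the first sentence.

We prove $|\ip{\bv_i}{\bv_j}|\le\zeta$ for $j<i$ by induction on $i$. Every nonzero $\bv_j$ has norm in $(1/8,1/2]$, so every coefficient in the sweeps has $|\theta|\le4$. Just after deflation by $\bv_j$, inequality (\ref{eq:defl}) gives $|\ip{\bb}{\bv_j}|\le\zeta/4$. By induction, a deflation by another vector of the group changes this inner product by at most $|\theta|\zeta$. When the second sweep reaches $\bv_j$ we therefore have $|\ip{\bb}{\bv_j}|\le5N\zeta$. Hence all coefficients of the second sweep have $|\theta|\le320N\zeta$. At the end of that sweep,
\[
|\ip{\bb}{\bv_j}|\le\zeta/4+320N^2\zeta^2\le\zeta/2 .
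\]
The final rounding adds at most $\zeta/2$, which completes the induction.

The Gram matrix of a group now has norm at most $1/4+N\zeta\le1/2$. This is equivalent to (\ref{eq:bessel}). \qed

\section*{Appendix B. Proof of Lemma~\ref{lem:out}}

\emph{Time.} The sweeps take $O(nN)$ operations per input. Each pass through the while loop either sends a reply or ends the loop. There are thus at most $T+K$ passes, each taking $\Ot(n)$ operations. In line~\ref{ln:defl} we have $\|\bar\bp\|\ge s/\|\bb\|>8\zeta$, so $|\theta|\le1/\zeta$. Every stored number is therefore polynomially bounded in $n$. Since $[\w]$, the $\bv_j$ and all coefficients are rounded, every stored number is also an integer multiple of one fixed inverse power of $n$. So $O(\log n)$ bits suffice.

\emph{Progress.} If $\bv_i=\zero$, then $\|\z_i'\|\le\min(1/8,\|\z_i\|)$. Otherwise the final $\bb$ satisfies $\|\bb\|\le\|\bv_i\|\le\|\z_i\|$, and the parallelogram identity gives
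\[
\|\z_i'\|^2=\frac{\|\bv_i\|^2+\|\bb\|^2}2-\frac{\|\bv_i-\bb\|^2}4\le\|\z_i\|^2-\frac{\|\bv_i-\bb\|^2}4 .
\]
In a complete run the loop ends only when $\|\bv_i-\bb\|>\beta$. This proves (\ref{eq:progress}).

\emph{Accuracy.} Consider a pass that draws from the pool, and let $\be=\bq-A\bp=\bar\bq-A\bar\bp$. This vector is determined before the draws. Four-wise independence gives $\E\ip{\br}{\be}^2=\|\be\|^2$ and $\E\ip{\br}{\be}^4\le3\|\be\|^4$. By the Paley--Zygmund inequality, $|\ip{\br}{\be}|\ge\|\be\|/2$ with probability at least $3/16$. So with probability at least
\[
1-(T+K)(13/16)^{\log_2^2n}=1-n^{-\omega(1)},
\]
every such pass draws a vector with this property. On that event, line~\ref{ln:defl} is executed only when $\|\be\|<2s/n^2$.

Before the rounding in line~\ref{ln:gs} we have $\bo_i+A\bb=A\z_i$ exactly, and after it the error is at most $\zeta$. This settles the case $\bv_i=\zero$. In the other case, each execution of line~\ref{ln:defl} changes $\bo_i+A(\bv_i+\bb)/2$ by $\theta\be/2$, whose norm is at most $|\theta|s/n^2$. By (\ref{eq:defl}), the same execution lowers $\|\bb\|^2$ by at least $|\theta|s$. The total error is therefore at most
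\[
\zeta+\|\bv_i\|^2/n^2\le1/(2n^2),
\]
which is (\ref{eq:correct}). \qed

\section*{Appendix C. Proof of Lemma~\ref{lem:reply}}

We have $\|\bmu_\iota\|\le4\sqrt K+1/2\le5\sqrt K$. By (\ref{eq:adm}),
\[
\|\bu\|_1\le1/2+10\lambda\sqrt{nK}\le3/4 .
\]
If a reply is sent during input $i$, the player has not been retired. Hence $\iota\ge i$ and $2\lambda\|\bmu_{i-1}\|\le1$, and so $\|\bar\bp\|\le2$. Since $\|\bb\|\le1/2$ and $\|\bh\|\le\sqrt n$, we get $\|\x\|\le n^{-3}(1+2n^{5/2})\le1$.

By (\ref{eq:reply}),
\[
n^3\ip{\x}{[\w]}=\sigma_i\ip{\bb}{\bar\bp}+n^2\ip{\bh}{\bq-A\bp}.
\]
If $s\le4\zeta$, the right side equals $s$. If $\bh\ne\zero$, it is at most zero. If line~\ref{ln:defl} was executed, it is at most $\zeta\|\bar\bp\|^2\le4\zeta$ by (\ref{eq:defl}). In all three cases $\ip{\x}{\w}\le4\zeta/n^3+\zeta\le2\zeta$.

A reply is sent only when $\|\bv_i\|>1/8$ and $\|\bv_i-\bb\|\le\beta\le1/16$. Therefore
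\[
1/4\ge\ip{\bb}{\bv_i}\ge\|\bv_i\|\big(\|\bv_i\|-\beta\big)\ge1/128 .
\]
Finally, the terms in $\bh$ cancel in the inner product of (\ref{eq:reply}) and (\ref{eq:u}). What remains is $\ip{\x}{\bu}=\gamma\sigma_i\ip{\bb}{\bmu_\iota-\bmu_{i-1}}$, which is (\ref{eq:margin}). \qed

\section*{Appendix D. Proof of Lemma~\ref{lem:newton}}

We first assume exact arithmetic. Fix $\bu\in\W$. Let call $j$ of \textsc{Step} have argument $\bg_j$ and start from $\wt_j$. Put
\[
r_j=\ip{\bg_j}{\wt_j-\bu},\qquad q_j=\bg_j^\top H^{-1}\bg_j,\qquad\phi(r)=r-r^2/\eta ,
\]
where $H$ is the matrix used in that call. Calls made in the while loop are \emph{virtual}, and the others are \emph{real}. Since $H\succeq\eta I$, a virtual call does not increase $\|\wt\|$. A real call starts from $\|\wt\|\le2$ and moves $\wt$ by at most $1$. Hence $\|\wt_j\|\le3$, $\|\bg_j\|\le1$, $|r_j|\le4$ and $q_j\le1/32$.

\emph{Epochs.} Consider the first $J$ calls. Within an epoch, the stopping rule and Cauchy--Schwarz give $\sum\sqrt{q_j}<1$ if the last call is omitted. So every epoch has $\sum\sqrt{q_j}\le2$ and $\sum q_j\le2$. A finished epoch multiplies $\det H$ by at least $1+\sum q_j\ge\exp(\frac12\sum q_j)$. Since $H\preceq(\eta+J)I$,
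\begin{equation}\label{eq:pot}
\sum_{j\le J}q_j\le2d\log(1+J)+2 .
\end{equation}
Each finished epoch has $(|\mathcal E|\sum q_j)^{1/2}\ge1$. By Cauchy--Schwarz there are at most $(J\sum_{j\le J}q_j)^{1/2}$ of them.

\emph{The basic inequality.} Write $\|\be\|_H^2=\be^\top H\be$. Expanding the update gives
\begin{equation}\label{eq:omd}
r_j=\frac{\|\wt_j-\bu\|_H^2-\|\wt_{j+1}-\bu\|_H^2}{2\eta}+\frac{\eta q_j}2 .
\end{equation}
Let $\wt'$ be the iterate at the end of a finished epoch. For each call $j$ of that epoch, $\|\wt'-\wt_j\|_H\le2\eta$, and so $|\ip{\bg_j}{\wt'-\bu}|\le|r_j|+2\eta\sqrt{q_j}$. The change of $H$ therefore increases $\|\wt'-\bu\|_H^2/(2\eta)$ by at most $\sum(r_j^2/\eta+4\eta q_j)$, the sum being over the epoch. Summing (\ref{eq:omd}) and using (\ref{eq:pot}),
\begin{equation}\label{eq:phi}
\sum_{j\le J}\phi(r_j)\le\frac12+5\eta\sum_{j\le J}q_j=O\big(d\log(1+J)\big).
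\end{equation}
A virtual call has $r_j\ge\|\wt_j\|(\|\wt_j\|-1)/4\ge1/2$, and so $\phi(r_j)\ge0.4$. A real call has $\phi(r_j)\ge-4.5$. At most $T$ calls are real, so at $J=20T$ the left side of (\ref{eq:phi}) would exceed $3T$. This is impossible for large $d$. Hence there are fewer than $20T$ calls and $\Ot(\sqrt{dT})$ epochs.

\emph{Regret.} Let $j$ be the real call of round $t$, and write $\bg=\nabla f_t(\w_t)$. We claim that $\ip{\bg}{\w_t-\bu}\le r_j$. If the gradient is not modified, this follows from $\ip{\bg}{\wt_j-\w_t}\ge0$. Otherwise $\ip{\bg}{\w_t}<0$ and $\bg_j\perp\wt_j$, so
\[
r_j=-\ip{\bg}{\bu}+\ip{\bg}{\w_t}\ip{\w_t}{\bu}\ge\ip{\bg}{\w_t-\bu}.
\]
Lemma~3 of~\cite{hak} states that an $\alpha$-exp-concave $f$ with gradients bounded by $G$ on a convex set of diameter $D$ satisfies $f(\w)-f(\bu)\le r-\kappa r^2$, where $r=\ip{\nabla f(\w)}{\w-\bu}$, for every $0\le\kappa\le\frac14\min(\alpha,1/(4GD))$. We apply it with $G=1$, $D=2$ and $\kappa=1/\eta$. Since $\phi$ is increasing on $(-\infty,4]$, we get $f_t(\w_t)-f_t(\bu)\le\phi(r_j)$. Virtual calls contribute positive terms to (\ref{eq:phi}), so the regret is $O(d\log T)$.

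\emph{Precision.} Compute $\w_t$, the argument of \textsc{Step} and the stored inverse to within $T^{-3}$ in norm, keeping the two vectors in the unit ball. Update $\wt$ and $H$ exactly from these rounded values. During the first $20T$ calls, each update of $\wt$ differs from the stated formula by $O(T^{-3})$. The bounds on $\|\wt_j\|$ and the stopping test thus change by $o(1)$, which the constants above allow. Since $\|H\|=O(T)$, each inequality that is summed over calls, including (\ref{eq:omd}), changes by $O(T^{-2})$. The total effect on (\ref{eq:phi}) and on the regret is $o(1)$.

\emph{Time.} Besides its product with the stored inverse, a call takes time $\Ot(d)$. Updating $H$ after an epoch takes $\lceil|\mathcal E|/d\rceil$ products of $d\times d$ matrices, each in time $\Ot(d^{2.81})$. Exact inversion of $H$, followed by rounding, takes time $\Ot(d^4)$. The total is $\Ot(Td^{1.81}+d^{9/2}\sqrt T)$, and $d^{9/2}\sqrt T\le T$ because $T\ge d^9$. \qed

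\end{document}
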